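# Hidden in the Background: Motif Identifiability via the Pinsker and Kronecker Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse local bottleneck is supposed to report the motifs of an input and ignore the background between them. We ask what a model gains by using the background instead. It gains a cipher key: on a checkerboard, a model can have zero end-to-end error while its channels are independent of the motif kinds. This contradicts the Motif Identifiability Theorem of Gupta, Bastani and Solar-Lezama as stated. We then determine the best identifiability constant, within a factor of 28, for every translation-invariant finite-valued background, in the limit of sparse and diffusely placed motifs. At vanishing density, motifs are identifiable uniformly in the receptive field exactly when the background has completely positive entropy. For a bounded number of motifs, the criterion is weak mixing. Between these regimes there are thresholds: on one mixing background, identifiability is lost when the number of motifs reaches the order of the image width.

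## 1 Introduction

An intermediate layer is useful as an explanation only if its channels have stable meanings. Gupta, Bastani and Solar-Lezama (2026), GBS below, propose that locality and extreme sparsity force such meanings to emerge from labels alone. Their inputs consist of small patches, called *motifs*, on a background. Their Motif Identifiability Theorem bounds the motif error $\mathcal E_m$ of a local encoder with the correct density by a multiple of its end-to-end error $\mathcal E$. The background may have any translation-invariant law, so that clips of a genome or of a text are allowed.

Consider two kinds of motif on a checkerboard of random phase. The encoder emits one activation per motif, but exchanges its two channels whenever a nearby background pixel is black. A channel now says nothing about the kind. Yet one motif of predictable kind reveals the phase to the decoder, which can then read all the others. Which backgrounds permit this?

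Our key observation is that motifs and bits are interchangeable. Each motif can pass on a bounded number of bits about the background. Conversely, $O(b)$ randomly placed motifs let the decoder do nearly as well as any $b$-bit description of the background. Identifiability therefore depends on what a short description reveals about a typical window.

**Contributions.** First, we prove the Background Key Theorem, which gives the optimal constant in $\mathcal E_m\le k\mathcal E$, up to an absolute factor, for every background and every sparse growth rate of the number of motifs. Second, we evaluate this constant at the two extremes, where it is governed by the Kronecker and Pinsker factors. This gives necessary and sufficient conditions for identifiability. Third, we work out three backgrounds, one of which is a counterexample to the theorem of GBS. Our positive results assume that the location of a relevant motif is not pinned down by the other motifs, and we show that this assumption cannot be dropped.

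**Related work.** The model and error metrics are those of GBS, whose stated constant is $O(\#_{\max}^2|p_2|n^2/(\#^*\alpha^2))$ for all backgrounds. They notice that grid-aligned motifs and non-stationary backgrounds let an encoder cheat, and they exclude both. Neither occurs in our constructions. Work on reasoning shortcuts (Marconato et al., 2023; Bortolotti et al., 2025) asks which *tasks* admit unintended concepts. We ask which *nuisance processes* do, and our counterexamples work even when the label is the entire motif map. Appendix A credits the tools we use.

## 2 Preliminaries

Fix a dimension $l\ge1$ and a radius $r\ge1$. Let $I=[D]^l$ and $\Delta=\{-2r,\dots,2r\}^l$. The *window* at $i$ is $p(i)=i+\{-r,\dots,r\}^l$, and the *cell* at $i$ is $p_2(i)=i+\Delta$. A *pattern* $m$ is a set of motifs $(i,c)\in I\times[n]$, each with a position and a kind.

The *background* is a translation-invariant random field $B\in\Sigma^{\mathbb Z^l}$, where $\Sigma\subset\mathbb R$ is finite. It need not be ergodic. We write $(T^jB)[i]=B[i+j]$. An input $x$ is obtained by drawing $m\sim P_m$ and overwriting $B$ with a patch on $p(i)$ for each $(i,c)\in m$. It is observed on $I+p(0)$, so that every window is complete. Its label is $h^*(m)$.

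**Locality.** An encoder $\hat g$ outputs a set of *activations* $(j,e)\in I\times[n']$. The channels $e$ active at $j$ are a function of $x[p(j)]$, and this function is the same for all $j$. As in the appendix and experiments of GBS, $n'$ may exceed $n$. A decoder $\hat h$ is any function of the activations.

**Sparsity.** Let $\#^*$ be the expected number of motifs and $\#(\hat g)$ the expected number of activations. A *model* is a pair $(\hat g,\hat h)$ with $\#(\hat g)\le\#^*$. All our counterexamples have equality.

**Views and summaries.** With a motif at $d\in\Delta$, the window at $0$ shows the background on $W_d=p(0)\setminus p(d)$. A *view* with offset $d$ is an event of positive probability that specifies $B[W_d]$. For views $V,V'$, put
$$f_{V,V'}=\frac{\mathbf 1_V}{P(V)}-\frac{\mathbf 1_{V'}}{P(V')}.$$

A *$b$-bit summary* is a measurable map $u:\Sigma^{\mathbb Z^l}\to\{0,1\}^I$ with at most $2^b$ values. Its advantage at site $j$ is
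$$\mathrm{adv}_j(u;V,V')=\mathbb E[u_j(B)f_{V,V'}(T^jB)]=P[u_j=1\mid T^jB\in V]-P[u_j=1\mid T^jB\in V'].$$
The best average advantage is
$$\gamma_r(b,D)=\max_{V,V'}\ \sup_{u}\ \frac1{|I|}\sum_{j\in I}\mathrm{adv}_j(u;V,V').$$

A *budget* is a function $S(D)\ge1$ with $S(D)=o(D^l)$. The *ambiguity* of the background at this budget is
$$\omega_r[S]=1-\lim_{\lambda\to\infty}\limsup_{D\to\infty}\gamma_r(\lambda S(D),D).$$
It lies in $[0,1]$ and does not involve any task or model.

**Two factors.** The *Kronecker factor* $\mathcal K$ is the $\sigma$-algebra generated by the eigenfunctions, that is, the $F\in L^2$ with $F\circ T^j=\chi(j)F$ for a character $\chi$ of $\mathbb Z^l$. The *Pinsker factor* $\Pi$ is the $\sigma$-algebra of events $A$ for which $(\mathbf 1_A(T^jB))_{j\in I}$ has entropy $o(|I|)$. The background is *weakly mixing* when $\mathcal K$ is trivial, and has *completely positive entropy* when $\Pi$ is trivial. For either factor $\mathcal F$, define
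$$\omega_r(\mathcal F)=1-\max_{V,V'}\max_{A\in\mathcal F}\big(P(A\mid V)-P(A\mid V')\big)=1-\max_{V,V'}\mathbb E\big[\mathbb E[f_{V,V'}\mid\mathcal F]_+\big].$$

## 3 Background Key Theorem

### 3.1 Theorem Statement

Fix a background and constants $0<\alpha<1/3$ and $\Lambda\ge2$. A *domain* is a choice of $D$, $n$, $P_m$, patch laws and $h^*$ that satisfies the assumptions of Section 3.3.

Let $k_r(N,D)$ be the least $k$ such that $\mathcal E_m\le k\mathcal E$ for every model on every domain of side $D$ whose patterns have at most $N$ motifs. It is $\infty$ if no such $k$ exists. The identifiability constant for $O(S(D))$ motifs is
$$k_r[S]=\lim_{\lambda\to\infty}\limsup_{D\to\infty}k_r(\lambda S(D),D).$$

**Theorem 1 (Background Key Theorem).** *For every background, radius and budget,*
$$\frac1{2\alpha\,\omega_r[S]}\le k_r[S]\le\frac{14}{\alpha\,\omega_r[S]}.$$
*In particular, $k_r[S]$ is finite if and only if $\omega_r[S]>0$. The lower bound needs only two kinds and three channels.*

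**Theorem 2 (The two extremes).** *For every background and radius,*
$$\omega_r[1]=\omega_r(\mathcal K),\qquad \min_{S}\,\omega_r[S]=\omega_r(\Pi).$$

The resulting dichotomies need no spare channel.

**Theorem 3 (Dichotomies).**

1. *If the background has completely positive entropy, then for every $r$ there is $\rho>0$ such that $\mathcal E_m\le15\mathcal E/\alpha$ for all models on all domains with at most $\rho|I|$ motifs per pattern.*
2. *If the background is weakly mixing, then for every $r$ and $N$ the same bound holds on all sufficiently large domains with at most $N$ motifs per pattern.*
3. *If the background does not have completely positive entropy, there is $\theta>0$ with the following property. For every $\epsilon>0$ there is a radius $r$ such that, for all large $D$, some domain with $o(|I|)$ motifs has a model with*
$$n'=n=2,\qquad \#(\hat g)=\#^*,\qquad \mathcal E\le\epsilon,\qquad \mathcal E_m\ge\theta.$$
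4. *If the background is not weakly mixing, the conclusion of part 3 holds with a number of motifs that stays bounded as $D\to\infty$.*

### 3.2 Error Metrics

End-to-end error is $\mathcal E=P[\hat h(\hat g(x))\ne h^*(m)]$. An assignment $\tau:[n']\to[n]$ *recovers* a motif $(i,c)$ if the cell $p_2(i)$ contains exactly one activation $(j,e)$, and $\tau(e)=c$. Motif error is
$$\mathcal E_m=1-\max_\tau\frac{\mathbb E[\text{number of motifs recovered by }\tau]}{\#^*}.$$
These are the metrics in the theorem of GBS.

### 3.3 Assumptions

The first two assumptions are those of GBS. Formal versions of all four are in Appendix B.

**Non-Overlapping.** The cells of the motifs are disjoint.

**Motif-Sufficiency.** Given the pattern, the patches and the background are independent, and the law of a patch depends only on its kind.

**$\alpha$-Pivot-Necessity.** Deleting a motif of any given kind changes the label on probability mass $\alpha$. So does changing the kind of a designated motif, the *pivot*, while shifting it slightly. This is the $\alpha$-Motif-Necessity of GBS, with a single rule for choosing which motif is changed. The two assumptions are equivalent up to the value of $\alpha$.

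**$\Lambda$-Diffuse-Pivot.** Given the other motifs, the pivot has probability at most $\Lambda/|I|$ of being at any one site. For example, place $o(|I|)$ motifs uniformly subject to Non-Overlapping, give them i.i.d. kinds, and choose the pivot uniformly among them. Then $\Lambda=2$ works for large $D$.

### 3.4 Proof Sketch

For the upper bound, suppose two kinds share a channel. When the pivot fires in that channel, the decoder must choose between the kinds using the other activations. Its choices at all possible pivot sites form an $O(S)$-bit summary of the background. The ambiguity then gives a lower bound on its error.

For the lower bound, we scatter motifs of known kind and use their activations as a training set inside the single input. The decoder learns the key from this set. Theorem 2 holds because a summary with $O(1)$ bits can correlate only with $\mathcal K$, and one with $o(|I|)$ bits only with $\Pi$. Full proofs are in Appendices C and D.

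## 4 Methods

All our lower bounds use the following construction, with two kinds of motif.

**Keyed Encoder.** To draw a patch of kind $c$, toss a coin whose bias may depend on $c$. At each relative position $v\in p(0)$, write a number outside $\Sigma$ that encodes $(c,v,\text{coin})$. Any window that meets the patch then determines its kind, position and coin. In particular, the true pattern is computed by a local encoder.

Fix $d_1,d_2\in\Delta$. A *keyed encoder* answers a motif of kind $c$ at $j+d_c$ with the single activation $(j,e_c(T^jB,\text{coin}))$, where $e_c(B,\cdot)$ depends only on $B[W_{d_c}]$. It makes no other activations. It is local and has $\#(\hat g)=\#^*$.

As a special case, take $d_1=d_2=d=(2r,\dots,2r)$, so that $W_d$ is the window without one corner. For an event $A$ determined by $B[W_d]$, the *swap encoder* has $e_c=3-c$ on $A$ and $e_c=c$ otherwise. When the two kinds are equally frequent, its motif error is $\min(P(A),1-P(A))$.

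**Template Domain.** Fix $\beta\in(\alpha,1/3)$ and a non-overlapping pattern $m_0$ with $o(|I|)$ motifs, the *template*. Let $J$ be the set of sites whose cells lie in $I$ and avoid the template's cells. Then $|J|=(1-o(1))|I|$. For each $c\in\{1,2\}$, with probability $\beta$ the pattern is $m_0$ plus a motif of kind $c$ at a uniform site of $J$. Otherwise it is $m_0$. The label is the whole pattern.

Take the added motif as the pivot. In the terms of Appendix B, each substitution has mass $\beta-o(1)$, and each deletion has flow $\min(\beta,1-2\beta)=\beta$. The pivot is uniform on $J$. Thus all four assumptions hold for large $D$.

**Key Recovery Algorithm.** The decoder is built from a summary $u$ and two tables $\tau_0,\tau_1:[n']\to\{1,2\}$. A candidate key $z\in\{0,1\}^I$ reads the activation $(j,e)$ as kind $\tau_{z_j}(e)$.

1. Choose the key $\hat z$ in the range of $u$ that misreads the fewest template motifs.
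2. If there is no further activation, output $m_0$.
3. Otherwise, read the further activation $(j,e)$ as $\hat c=\tau_{\hat z_j}(e)$, and output $m_0\cup\{(j+d_{\hat c},\hat c)\}$.

The decoder uses only the range of $u$, and never sees $u(B)$.

## 5 Examples

**Checkerboard.** Let $B[i]=Z+i_1+\dots+i_l \bmod 2$, where $Z$ is a fair bit. Use a template with one motif of each kind, and the swap encoder for $\{B[0]=1\}$. Either template activation reveals $Z$, so a decoder can undo every swap. With at most three motifs and any radius, we obtain
$$\mathcal E=0,\qquad\mathcal E_m=1/2.$$

For $\beta=0.3$ and large $D$, every hypothesis of the theorem of GBS holds with $\alpha=1/4$. That theorem is therefore false as stated. The gap is in their Confusion lemma, which uses the probability of an activation given the pattern in place of its probability given the pattern *and the rest of the input*. Translation invariance does not make these equal.

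**Noisy checkerboard.** Now flip each pixel independently with probability $\eta\in(0,1/2)$. The system is the product of a two-point rotation and an i.i.d. field, so $\mathcal K=\Pi=\sigma(Z)$. The largest views have $L=(2r+1)^l-1$ pixels. Bayes' rule and Theorem 2 give, for every budget,
$$\omega_r[S]=\frac{2\eta^L}{\eta^L+(1-\eta)^L},\qquad k_r[S]=\Theta\!\left(\frac1\alpha\Big(\frac{1-\eta}{\eta}\Big)^{L}\right).$$
Noise restores identifiability, but the best constant is exponential in the area of the window.

**Three-dot background.** Let $B$ be Haar-distributed on the binary fields satisfying $B[s,t+1]=B[s,t]+B[s+1,t]\bmod2$. This field is mixing (Ledrappier, 1978), and each row consists of independent fair bits. We claim that
$$\omega_r[S]=1\ \text{ if }S(D)=o(D),\qquad \omega_r[S]=0\ \text{ otherwise}.$$

A window is determined by $4r+1$ consecutive pixels in the row of its bottom edge. Split each row of $I$ into residue classes modulo $4r+1$. Within a class, the variables $f_{V,V'}(T^jB)$ are independent, centered, and bounded by $F=\max_{V,V'}\|f_{V,V'}\|_\infty$. By the sub-Gaussian maximal inequality over the $2^b$ values of a summary, each class contributes total advantage at most $F\sqrt{2Db}$. Hence
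$$\gamma_r(b,D)\le(4r+1)F\sqrt{2b/D}.$$
Conversely, $u_j=B[j]$ is a $(2D-1)$-bit summary, and it has advantage $1$ for two views that differ at the center. This proves the claim.

On this background, $o(D)$ motifs are therefore identifiable with constant at most $14/\alpha$. For any larger budget there is no finite constant.

## 6 Conclusion

A sparse local model can exploit as much of its background as can be described with a constant number of bits per motif. Backgrounds of completely positive entropy, such as irreducible aperiodic Markov chains, give it no usable key in the sparse limit. All other backgrounds give it one once the receptive field is large enough.

Our results are asymptotic, and we give no general estimate of the density $\rho$ in Theorem 3. They concern which models exist. Whether gradient descent finds the keyed models remains open.

## A Additional Related Work

**Leakage.** Real-valued concept layers can carry unintended information (Mahinpei et al., 2021). Our encoders do so with binary activations and exactly one activation per motif.

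**Complexity of stationary processes.** The cost of describing long orbits approximately is the subject of slow entropy (Katok and Thouvenot, 1997). Ferenczi (1997) shows that, for ergodic systems, bounded cost characterizes discrete spectrum. The Pinsker factor controls correlation with zero-entropy processes (Glasner et al., 2000; Kanigowski et al., 2021). Theorem 2 adapts these principles to summaries on finite boxes. Its use of conditionally independent fields follows a joining technique of Lemańczyk et al. (2000).

**Other tools.** The counting and deletion arguments in Lemma 2 follow GBS. Lemma 5 applies the finite-class Occam argument (Blumer et al., 1987) within a single input.

## B Formal Assumptions

**Non-Overlapping.** Almost surely, the cells of the motifs are pairwise disjoint and contained in $I$.

**Motif-Sufficiency.** The background is independent of $m$. Given $m$ and $B$, the patches are independent, and a patch of kind $c$ has law $P_c$. Some local encoder recovers $m$ almost surely.

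**$\alpha$-Pivot-Necessity.** A *pivot rule* is a sub-probability distribution $\sigma(\cdot\mid m)$ on the motifs of each pattern. Write $m^-\oplus(i,c)$ for the result of adding a motif to $m^-$, and set
$$w(m^-,i,c)=P_m(m)\,\sigma(i\mid m),\qquad m=m^-\oplus(i,c).$$
We require two conditions.

- *Deletion.* For each kind $c$, there is a nonnegative flow of mass at least $\alpha$ on pairs $(m_1,m_2)$, with both marginals at most $P_m$. On its support, $m_2$ is $m_1$ with one motif of kind $c$ removed, and $h^*(m_1)\ne h^*(m_2)$.
- *Substitution.* For all $c_1\ne c_2$ and $d_1,d_2\in\Delta$, there are weights $\psi(m^-,j)\ge0$ of total mass at least $\alpha$ such that
$$\psi(m^-,j)\le\min_{s=1,2}w(m^-,j+d_s,c_s).$$
On their support, the two patterns $m^-\oplus(j+d_s,c_s)$ have different labels.

The weights $\psi$ form a flow in the sense of GBS, so this assumption implies theirs with the same $\alpha$. Conversely, each of their at most $n^2|\Delta|^2$ substitution flows defines a pivot rule at each of its two ends. Averaging these rules gives our assumption with $\alpha/(2n^2|\Delta|^2)$.

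**$\Lambda$-Diffuse-Pivot.** For the same pivot rule, put $w(m^-)=\sum_{i,c}w(m^-,i,c)$. We require $\sum_cw(m^-,i,c)\le\Lambda w(m^-)/|I|$ for all $m^-$ and $i$. Note that $\sum_{m^-}w(m^-)\le1$.

## C Proof of the Background Key Theorem

Write $\omega=\omega_r[S]$. Let $q_0$ be the least positive probability of a configuration of $B$ on $p(0)$. Every view has probability at least $q_0$.

### C.1 Lemmas

In Lemmas 1, 2 and 4, we fix $\lambda$ and consider domains with at most $\lambda S(D)$ motifs. The required size of $D$ is uniform over these domains and their models.

#### C.1.1 No false positives

**Lemma 1.** *For large $D$, almost surely every activation lies in the cell of a motif.*

*Proof.* A window centered outside all cells shows only background. If the encoder fires on any background configuration of positive probability, then for large $D$
$$\#(\hat g)\ge q_0\big(|I|-|\Delta|\lambda S\big)>\lambda S\ge\#^*,$$
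a contradiction. ∎

Say that a motif $(i,c)$ *emits* the symbol $a=(c,d,e)$, where $d\in\Delta$, if $(i-d,e)$ is active. Windows centered in its cell meet no other patch. Its emissions therefore depend only on its own patch and on at most $(6r+1)^l$ background pixels. By translation invariance, their law given the pattern depends only on $c$.

Let $q_a$ be the probability that a motif of kind $c$ emits $a$, and let $X_c$ be the number of symbols it emits. Let $\pi_c$ be the expected number of motifs of kind $c$, divided by $\#^*$. Put $\nu=\sum_c\pi_cP[X_c=0]$.

#### C.1.2 Missing and repeated activations

**Lemma 2.** *For large $D$,*
$$\nu\le\frac{2\mathcal E}{\alpha},\qquad\sum_c\pi_cP[X_c\ne1]\le2\nu,\qquad\sum_c\pi_c\mathbb E[X_c\mathbf 1(X_c\ge2)]\le2\nu.$$

*Proof.* Take $(m_1,m_2)$ in the support of the deletion flow for kind $c$. Give both inputs the same background and the same patches on their common motifs. With probability $P[X_c=0]$, the extra motif emits nothing. By Lemma 1 the two encodings then agree, so the decoder errs on at least one of them. Summing against the flow gives $2\mathcal E\ge\alpha P[X_c=0]$, which proves the first bound.

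Sparsity gives $\sum_c\pi_c\mathbb EX_c\le1$, which is equivalent to $\sum_c\pi_c\mathbb E(X_c-1)_+\le\nu$. The other bounds follow from $\mathbf 1(X\ge2)\le(X-1)_+$ and $X\mathbf 1(X\ge2)\le2(X-1)_+$. ∎

#### C.1.3 Few sites are exposed

Fix $\epsilon>0$. A summary $u$ *exposes* $j$ if $\mathrm{adv}_j(u;V,V')>1-\omega+\epsilon$ for some views $V,V'$.

**Lemma 3.** *For each fixed $\lambda'$, the largest number of sites exposed by a $\lambda'S(D)$-bit summary is $o(|I|)$.*

*Proof.* Suppose not. There are finitely many pairs of views. So for some $\eta>0$ and infinitely many $D$, there are a summary $u$ and a single pair $V,V'$ exposing a set $G$ with $|G|\ge\eta|I|$. In particular, $1-\omega+\epsilon\le1$.

For a uniform shift $s\in\{-D,\dots,D\}^l$, each site of $I$ lies in $s+G$ with probability at least $\eta3^{-l}$. Choose $M$, independently of $D$, with $(1-\eta3^{-l})^M\le\epsilon/2$. Then some $M$ translates of $G$ cover at least a $1-\epsilon/2$ fraction of $I$.

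For each covered $j$, choose one of these shifts with $j\in s+G$, and set $u'_j(B)=u_{j-s}(T^sB)$. Set $u'_j=0$ elsewhere. This is an $M\lambda'S(D)$-bit summary. By translation invariance, its advantage at a covered $j$ equals that of $u$ at $j-s$. Its average advantage is therefore at least
$$(1-\epsilon/2)(1-\omega+\epsilon)\ge1-\omega+\epsilon/2.$$
This contradicts $\limsup_D\gamma_r(M\lambda'S(D),D)\le1-\omega$. ∎

#### C.1.4 The cost of sharing a channel

Let $a=(c,d,e)$ have $q_a>0$. Let $\mathrm{dup}_a$ be the probability that a motif of kind $c$ emits both $a$ and some other symbol. Define
$$\mathrm{err}_a=\sum_{m^-,i}w(m^-,i,c)\,P\big[\text{the model errs and }(i,c)\text{ emits exactly }\{a\}\ \big|\ m^-\oplus(i,c)\big],$$
$$\mathrm{cost}(a)=\frac{\mathrm{err}_a+\alpha\,\mathrm{dup}_a}{q_a}.$$
For a given motif, the events in the definition of $\mathrm{err}_a$ are disjoint. Since $\sigma$ is a sub-probability distribution, $\sum_a\mathrm{err}_a\le\mathcal E$. Using $\pi_c\le1$ and Lemma 2,
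$$\sum_{a=(c,d,e)}\pi_c\,q_a\,\mathrm{cost}(a)\le\mathcal E+2\alpha\nu\le5\mathcal E.\tag{1}$$

**Lemma 4.** *For large $D$, any two symbols $a_s=(c_s,d_s,e)$ of positive probability with $c_1\ne c_2$ satisfy*
$$\mathrm{cost}(a_1)+\mathrm{cost}(a_2)\ge\alpha(\omega-2\epsilon).$$

*Proof.* Let $\phi_s(B)$ be the conditional probability, given $B$, that a motif of kind $c_s$ at $d_s$ activates $(0,e)$, divided by $q_{a_s}$. This is a nonnegative function of $B[W_{d_s}]$ with mean $1$. Hence $f=\phi_1-\phi_2$ is a convex combination of functions $f_{V,V'}$.

Take the substitution weights $\psi$ for $(c_1,c_2,d_1,d_2)$, scaled to mass exactly $\alpha$. For each $m^-$, let $O$ be the set of activations emitted by its motifs. Define
$$u_j=\mathbf 1\Big(\hat h\big(O\cup\{(j,e)\}\big)=h^*\big(m^-\oplus(j+d_1,c_1)\big)\Big)$$
when $\psi(m^-,j)>0$, and $u_j=0$ otherwise.

Suppose we add a motif $(j+d_s,c_s)$ that emits exactly $\{a_s\}$. By Lemma 1, the decoder receives $O\cup\{(j,e)\}$. For $s=1$ it errs if $u_j=0$. For $s=2$ it errs if $u_j=1$, because the two labels differ. The added patch is independent of $B$ and of the other patches, so
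$$\mathrm{err}_{a_1}\ge q_{a_1}\sum_{m^-,j}\psi(m^-,j)\,\mathbb E[(1-u_j)\phi_1(T^jB)]-\alpha\,\mathrm{dup}_{a_1},$$
$$\mathrm{err}_{a_2}\ge q_{a_2}\sum_{m^-,j}\psi(m^-,j)\,\mathbb E[u_j\phi_2(T^jB)]-\alpha\,\mathrm{dup}_{a_2}.$$
It follows that
$$\mathrm{cost}(a_1)+\mathrm{cost}(a_2)\ge\alpha-\sum_{m^-,j}\psi(m^-,j)\,\mathbb E[u_jf(T^jB)].\tag{2}$$

Fix $m^-$ and condition on its patches. Then $u$ depends on at most $(6r+1)^l\lambda S$ background pixels. It is thus a $\lambda'S$-bit summary with $\lambda'=(6r+1)^l\lambda\log_2|\Sigma|$. The conditional expectation of $u_jf(T^jB)$ is at most $1-\omega+\epsilon$ at unexposed sites, and at most $1$ at exposed sites.

Diffuse-Pivot gives $\psi(m^-,j)\le\Lambda w(m^-)/|I|$. By Lemma 3, the exposed sites therefore have total weight $o(1)\,w(m^-)$, uniformly in $m^-$ and its patches. The sum in (2) is at most $\alpha(1-\omega+\epsilon)+o(1)$, which proves the lemma. ∎

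#### C.1.5 Learning the key

Given a keyed encoder and tables $\tau_0,\tau_1$, define the risk of a key $z$ by
$$R(z)=\frac1{|I|}\sum_{j\in I}\sum_{c=1}^2P\big[\tau_{z_j}(e_c(T^jB,\text{coin}))\ne c\ \big|\ B\big].$$
It is a function of $B$ with values in $[0,2]$.

**Lemma 5.** *Let $u$ be a $b$-bit summary, and let $1\le N=o(|I|)$. There is a template with between $(1-o(1))N$ and $N$ motifs of each kind for which the Key Recovery Algorithm has*
$$\mathcal E\le\beta\Big(\mathbb ER(u(B))+\sqrt{b/N}\Big)+o(1).$$

*Proof.* Draw independent uniform sites $j_{c,t}\in I$ for $c\in\{1,2\}$ and $t\in[N]$. Place a candidate motif of kind $c$ at $j_{c,t}+d_c$, with its own coin. Discard each candidate whose cell leaves $I$ or meets another candidate's cell. The remaining candidates form the template. The discarded fraction $\xi$ satisfies $\mathbb E\xi=O_{r,l}(1/D+N/|I|)=o(1)$.

Let $\tilde R(z)$ be $1/N$ times the number of candidates that $z$ would misread if each were alone on the background $B$. Let $\hat R(z)$ be the same quantity for the retained candidates only. The decoder minimizes $\hat R$, and $\hat R\le\tilde R\le\hat R+2\xi$.

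Given $B$, the variable $\tilde R(z)$ has mean $R(z)$ and is a sum of $2N$ independent terms in $[0,1/N]$. Hoeffding's lemma and the maximal inequality give
$$\mathbb E\max_{z\in\mathrm{range}(u)}\big(R(z)-\tilde R(z)\big)\le\sqrt{b/N}.$$
Also, $\tilde R(\hat z)\le\hat R(\hat z)+2\xi\le\tilde R(u(B))+2\xi$. Therefore
$$\mathbb ER(\hat z)\le\mathbb ER(u(B))+\sqrt{b/N}+2\mathbb E\xi.$$

The event $\xi\le\sqrt{\mathbb E\xi}$ has probability $1-o(1)$. We can thus fix sites for which it holds and for which the conditional expectation of $R(\hat z)$ exceeds this bound by at most $o(1)$.

The model errs only when it misreads the added motif. That motif's site and coin are independent of $(B,\hat z)$, so $\mathcal E\le\beta\frac{|I|}{|J|}\mathbb ER(\hat z)$. ∎

### C.2 Main Proof

**Upper bound.** We may assume $\omega>0$. Take $\epsilon<\omega/2$ and put $\omega'=\omega-2\epsilon$. Call a symbol *cheap* if its cost is less than $\alpha\omega'/2$. By Lemma 4, all cheap symbols in a channel $e$ have the same kind. Let $\tau(e)$ be that kind, or any kind if there is no cheap symbol.

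A motif that $\tau$ fails to recover either has $X_c\ne1$ or emits a symbol that is not cheap. By Lemma 2 and (1),
$$\mathcal E_m\le2\nu+\frac2{\alpha\omega'}\sum_a\pi_cq_a\,\mathrm{cost}(a)\le\frac{4\mathcal E}{\alpha}+\frac{10\mathcal E}{\alpha\omega'}\le\frac{14\mathcal E}{\alpha\omega'}.$$
Let $D\to\infty$, then $\epsilon\to0$, and then $\lambda\to\infty$.

**Lower bound.** Fix $\lambda\ge1$, and put $b=\lambda S(D)$ and $N=\lceil\lambda^2S(D)\rceil$. Choose a $b$-bit summary $u$ and views $V_1,V_2$, with offsets $d_1,d_2$, whose average advantage is at least $\gamma_r(b,D)-1/D$.

Let the coin of kind $c$ show heads with probability $q_0/P(V_c)$. Set $e_c=3$ when $B\in V_c$ and the coin shows heads, and $e_c=c$ otherwise. Each kind uses channel $3$ with probability $q_0$. On the template of Lemma 5, we therefore have $\mathcal E_m\ge q_0/2-o(1)$.

Let both tables fix channels $1$ and $2$, and set $\tau_1(3)=1$ and $\tau_0(3)=2$. Then
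$$\mathbb ER(u(B))=\frac{q_0}{|I|}\sum_j\Big(P[u_j=0\mid T^jB\in V_1]+P[u_j=1\mid T^jB\in V_2]\Big)\le q_0\big(1-\gamma_r(b,D)\big)+o(1).$$
The domain has at most $2N+1\le5\lambda^2S(D)$ motifs. Lemma 5 gives
$$k_r[S]\ge\frac{q_0/2}{\beta\big(q_0(1-\limsup_D\gamma_r(\lambda S(D),D))+\lambda^{-1/2}\big)}.$$
Letting $\lambda\to\infty$ and $\beta\downarrow\alpha$ proves the bound, including the case $\omega=0$. ∎

## D Proofs of Theorems 2 and 3

We use two standard facts about probability-preserving actions of $\mathbb Z^l$ (see Kerr and Li, 2016).

**(F1), Koopman–von Neumann.** The space $L^2(\mathcal K)$ is the closed span of the eigenfunctions. If $f$ is orthogonal to it, then $|I|^{-2}\sum_{i,j\in I}|\langle f\circ T^i,f\circ T^j\rangle|\to0$.

**(F2), Kolmogorov–Sinai.** Suppose an event $A$ is measurable with respect to countably many jointly stationary finite-valued fields. Then the entropy per site of $(\mathbf 1_A\circ T^j)_j$ is at most the sum of their entropies per site.

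### D.1 Lemmas

#### D.1.1 Both factors have short summaries

**Lemma 6.** *Let $A\in\Pi$ or $A\in\mathcal K$. There is a budget $S$, equal to $1$ in the second case, with the following property. For every $\epsilon\in(0,1)$ there is $\lambda$ such that, for all $D$, some $\lambda S(D)$-bit summary satisfies*
$$\frac1{|I|}\sum_jP[u_j\ne\mathbf 1_A(T^jB)]\le\epsilon.$$

*Proof.* For $A\in\Pi$, let $S(D)$ be $1$ plus the entropy in bits of the word $(\mathbf 1_A(T^jB))_{j\in I}$. This is a budget. At most $2^{S/\epsilon}$ words have probability at least $2^{-S/\epsilon}$. By Markov's inequality, they carry mass at least $1-\epsilon$. Output the true word if it is one of these, and a fixed one of them otherwise.

For $A\in\mathcal K$, use (F1) to approximate $\mathbf 1_A$ in $L^2$, within $\sqrt\epsilon/4$, by a sum $\sum_{t=1}^MF_t$ of eigenfunctions with characters $\chi_t$. Approximate each $F_t$ within $\sqrt\epsilon/(4M)$ by a finite-valued function $G_t$. For every $j$, the function $\sum_t\chi_t(j)G_t$ is then within $\sqrt\epsilon/2$ of $\mathbf 1_A\circ T^j$. Let $u_j$ indicate that its real part exceeds $1/2$. By Chebyshev's inequality, the error probability is at most $\epsilon$. The number of values of $u$ is bounded independently of $D$. ∎

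#### D.1.2 Short summaries reveal nothing else

**Lemma 7.** *Let $f$ be a bounded real function of $B$. Let $u^t$ be $b_t$-bit summaries on $I_t=[D_t]^l$, with $D_t\to\infty$. Then*
$$\limsup_t\frac1{|I_t|}\sum_{j\in I_t}\mathbb E[u^t_jf(T^jB)]\le\mathbb E\big[\mathbb E[f\mid\mathcal F]_+\big]$$
*holds for $\mathcal F=\mathcal K$ if $b_t$ is bounded, and for $\mathcal F=\Pi$ if $b_t=o(|I_t|)$.*

*Proof. Bounded case.* Write $f=\mathbb E[f\mid\mathcal K]+f^\perp$. The first term contributes at most the stated bound. Summing over the values of $u^t$ and applying Cauchy–Schwarz, the second contributes at most
$$2^{b_t}\Big(|I_t|^{-2}\sum_{i,j\in I_t}|\langle f^\perp\circ T^i,f^\perp\circ T^j\rangle|\Big)^{1/2}.$$
This tends to zero by (F1).

*Sublinear case.* Pass to a subsequence along which the limit superior is a limit and $\sum_tb_t/|I_t|<\infty$. Independently of $B$ and of each other, choose uniform cosets $U_t$ of $D_t\mathbb Z^l$. Define binary fields by
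$$Y^t[s+j]=u^t_j(T^sB),\qquad s\in U_t,\ j\in I_t.$$
These fields are jointly stationary with $B$, and conditionally independent given $B$. The field $Y^t$ has entropy at most $b_t/|I_t|$ per site. Put $v_t=\mathbb E[Y^t[0]\mid B]$. By translation invariance, the average in the lemma equals $\mathbb E[v_tf]$.

By the Banach–Saks theorem, we may pass to a further subsequence whose means $\frac1M\sum_{t\le M}v_t$ converge in $L^2$ to a function $v$ of $B$, with $0\le v\le1$. Conditional independence makes the variables $Y^t[0]-v_t$ orthogonal. Hence $\frac1M\sum_{t\le M}Y^t[0]$ also converges to $v$ in $L^2$.

Dropping finitely many terms does not change this limit. For every $t_0$, the function $v$ is therefore measurable, up to null sets, with respect to the fields $Y^t$ with $t\ge t_0$. By (F2), each event $\{v>a\}$ generates entropy at most $\sum_{t\ge t_0}b_t/|I_t|$ per site. Letting $t_0\to\infty$ shows that $v$ is $\Pi$-measurable. Consequently,
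$$\lim_t\mathbb E[v_tf]=\mathbb E[vf]=\mathbb E\big[v\,\mathbb E[f\mid\Pi]\big]\le\mathbb E\big[\mathbb E[f\mid\Pi]_+\big].\qquad∎$$

### D.2 Main Proofs

**Theorem 2.** Apply Lemma 7 to each of the finitely many functions $f_{V,V'}$. This gives $\omega_r[1]\ge\omega_r(\mathcal K)$, and $\omega_r[S]\ge\omega_r(\Pi)$ for every budget.

For the reverse inequalities, take $V$, $V'$ and $A\in\mathcal F$ attaining the maximum in the definition of $\omega_r(\mathcal F)$. The summaries of Lemma 6 have average advantage at least $1-\omega_r(\mathcal F)-\epsilon\|f_{V,V'}\|_\infty$. Since $\epsilon$ is arbitrary, the budget in that lemma satisfies $\omega_r[S]\le\omega_r(\mathcal F)$. ∎

**Theorem 3, parts 1 and 2.** A trivial factor has $\omega_r(\mathcal F)=1$. Part 2 follows at once from Theorems 1 and 2.

If part 1 fails, then for each $t$ its bound fails on a domain of some side $D_t$ with at most $D_t^l/t$ motifs. The deletion condition forces a motif to occur, so $D_t^l\ge t$. Pass to a subsequence on which $D_t$ is strictly increasing. Set $S(D_t)=D_t^l/t$, and $S=1$ elsewhere. This budget has $k_r[S]\ge15/\alpha$, which contradicts Theorems 1 and 2.

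**Theorem 3, parts 3 and 4.** Choose $A$ in the relevant factor with $0<P(A)<1$, and put $\theta=\frac12\min(P(A),1-P(A))$. Let $\eta=\min(\epsilon,\theta)/2$. Choose an event $A'$ depending on finitely many pixels with $P(A\triangle A')\le\eta$. Take $r$ large enough that the swap encoder for $A'$ is defined.

Let $\tau_0$ be the identity and $\tau_1$ the swap. Lemma 6 gives a summary of $A$ with $b=\lambda S(D)$ bits and error at most $\eta$. It disagrees with $\mathbf 1_{A'}(T^jB)$ with average probability at most $2\eta$, so $\mathbb ER(u(B))\le4\eta$. Apply Lemma 5 with $N=\lceil b/\eta^2\rceil$. For large $D$,
$$\mathcal E\le5\beta\eta+o(1)\le\epsilon,\qquad\mathcal E_m\ge2\theta-\eta-o(1)\ge\theta.$$
The number of motifs is $O(S(D))$. This is $o(|I|)$, and it is bounded when $A\in\mathcal K$. ∎

## E Counterexamples for the Added Assumptions

### E.1 Diffuse pivot

Repeated squaring modulo $2$ shows that the three-dot background satisfies
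$$B[j]=B[j+(2^t,0)]+B[j+(0,2^t)]\bmod2.$$
Use the swap encoder for $\{B[0]=1\}$. Let the added motif's activation site be uniform in a fixed square $Q$, large enough that Pivot-Necessity holds. For each $j\in Q$, place template motifs of kinds $1$ and $2$ with activation sites $j+(2^{t_j},0)$ and $j+(0,2^{t_j})$. Take the $t_j$ distinct and large, so that all motifs are as far apart as desired.

The decoder recovers $B[j]$ for every $j\in Q$. Thus $\mathcal E=0$ and $\mathcal E_m=1/2$ with a bounded number of motifs, although $\omega_r[1]=1$. Separation between motifs cannot replace Diffuse-Pivot.

### E.2 Finite alphabet

Take $l=1$ and $B[i]=\sum_{t\ge1}3^{-t}B^t[i]$. Here the $B^t$ are independent stationary binary Markov chains, and $B^t$ flips with probability $4^{-t}$. As a product of Kolmogorov systems, this background has completely positive entropy.

For each $D$, a sufficiently late digit $B^t$ is constant across the input with probability $1-o(1)$. Use the swap encoder for that digit, with one template motif of each kind. Then $\mathcal E\to0$ while $\mathcal E_m=1/2$. Hence Theorem 3 does not extend to encoders that read real-valued backgrounds with unlimited precision.
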